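\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\nnz}{{\rm nnz}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Pass-Efficient ML Estimation of Mixture Proportions under Arbitrary Overlap, and the Limits of Squeezing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EM for the proportions of a mixture with known components can be arbitrarily slow when the components overlap. We ask how many passes through the data are actually needed. For $n$ observations and $m\leq n$ arbitrary known components, and fixed $a,c>0$, we give a randomized monotone algorithm that stores $O(m^3n^a)$ numbers and, with high probability, comes within $n^{-c}$ of the maximal log-likelihood in a number of passes that depends only on $a$ and $c$. In exact arithmetic it costs as much as a bounded number of EM iterations, plus $O(m^6)$ operations, and so runs in linear time when $n\geq m^6$. A power of $n$ in the storage is unavoidable: for fixed $T$, and worst-case data with $m=O(\log n)$, every $T$-pass algorithm needs $n^{\Omega(1/T)}$ bits. The algorithm is not itself an EM algorithm, and we show that a fixed data augmentation by latent classes, such as squeezing, cannot replace it. The number of classes needed to guarantee a convergence rate $\rho$ is $(C/\rho)^{(m-1)/2}\log n$, up to the value of the absolute constant $C$, for small $\rho$ and large $n$. For $m\geq 4$, fewer than $2^{\lfloor m/2\rfloor}$ classes guarantee no rate below one.
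\end{abstract}

\noindent
{\it Keywords:} cocktail algorithm; data augmentation; EM; fraction of missing information; leverage; nonparametric mixtures; squeezing; streaming algorithms; subsampling.

\section{Introduction}
Let $f_{ij}\geq 0$ be the density of the $j$th of $m$ known components at the $i$th of $n$ observations. The mixture proportions $p=(p_1,\ldots,p_m)$ have log-likelihood
\begin{equation}
\label{llike}
l(p)=\sum_{i=1}^n\log\eta_i(p),\qquad \eta_i(p)=\sum_{j=1}^m f_{ij}p_j.
\end{equation}
The same function is maximized in nonparametric estimation of a mixing distribution on a grid (Lindsay 1983), in emission tomography (Vardi et al.\ 1985), and in log-optimal investment (Cover 1984). The EM algorithm (Dempster et al.\ 1977) is attractive for large $n$, because an iteration reads the data once, retains a small summary, and never decreases $l$. Its weakness is the number of iterations. From the uniform start, $n(\log m)/\epsilon$ of them suffice to come within $\epsilon$ of the maximum, by the argument of Csisz\'{a}r and Tusn\'{a}dy (1984), but the linear rate of convergence tends to one as the overlap between components grows.

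Yu (2010) attacks this weakness through efficient data augmentation (Meng and van Dyk 1997; Fessler and Hero 1994). His squeezing strategies remove what the components have in common, and his cocktail algorithm combines several monotone steps. The gains are large in practice, but they come with no bound on the number of iterations, and the best way to squeeze more than two components is left open. Two questions arise. Can a better augmentation make the speed of EM independent of the overlap? If not, can any algorithm that works from small summaries of the data do so?

This paper answers both questions, the first for augmentations by finitely many latent classes. Our main result (Theorem~\ref{main}) is a randomized cocktail of screening, quadratic approximation and subsampling. For any chosen $\rho\leq 1/2$, each of its iterations makes three passes and, with high probability, multiplies a bound on the error by $\rho$. This holds from the uniform start and for every matrix $(f_{ij})$, even if the MLE is on the boundary or is not unique. The storage is $m^3$ times a polynomial in $1/\rho$ and $\log(nm/\epsilon)$. For $m\leq n$, taking $\rho$ to be a small negative power of $n$ gives accuracy $n^{-c}$ in a bounded number of passes and $O(\nnz+m^6)$ arithmetic operations, where $\nnz$ is the number of nonzero $f_{ij}$. A lower bound (Theorem~\ref{lower}) shows that the resulting trade-off, $n^{O(1/T)}$ storage for $T$ passes when $m$ is logarithmic in $n$, has the right form. In contrast, a fixed latent-class augmentation needs exponentially many classes in $m$ to guarantee any rate below one (Theorems~\ref{sharp} and \ref{cube}).

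We know of no earlier guarantee for (\ref{llike}) in which, with storage sublinear in $n$, the number of passes is free of both $m$ and the overlap. Interior point methods (Koenker and Mizera 2014) are insensitive to overlap, but the standard analysis gives order $\sqrt{m}\log(n/\epsilon)$ Newton steps (Nesterov and Nemirovskii 1994). Their fast versions for tall dense linear programs (van den Brand et al.\ 2020) take time nearly linear in $nm$, with about $\sqrt m$ steps and the whole matrix in memory. The solvers of Kim et al.\ (2020) and Zhang et al.\ (2024) are effective in practice, but have no iteration bound that is uniform over data sets. Zhang (2026) compresses the data for exponential family mixtures, using the analyticity of the kernel. Jambulapati et al.\ (2024) solve a range of regression problems to high accuracy by repeated subsampling; they require the Bregman divergence of the loss to grow faster than linearly, which fails for the logarithm. Closest in form to our results are those of Assadi et al.\ (2019), who build on Clarkson (1995). They solve linear programs with $m$ variables and $n$ constraints using about $n^{1/T}$ storage and $O(mT)$ passes, and prove a lower bound for fixed $m$. For (\ref{llike}) we need no factor $m$ in the number of passes.

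Section~2 determines what squeezing can achieve. Section~3 presents the new algorithm and its convergence theorem. Section~4 proves the lower bound on passes, and Section~5 discusses limitations and open problems. Implementation details are collected in the appendix.

\section{EM Algorithms for Mixture Proportions}
Assume $n,m\geq 2$, and that no vector $f_i=(f_{i1},\ldots,f_{im})^\top$ is zero. Let $\Theta$ be the set of probability vectors, $\hat p$ a maximizer of $l$ on $\Theta$, $e_j$ the $j$th unit vector, and $\one$ the vector of ones. The function $\phi(t)=t-1-\log t\geq 0$ is used throughout.

\begin{lemma}
\label{basic}
Suppose $p^*$ maximizes $l$ on a convex subset of $\Theta$, and $l(p^*)$ is finite. For every $p$ in that subset,
\begin{equation}
\label{gap}
\sum_{i=1}^n\phi\left(\frac{\eta_i(p)}{\eta_i(p^*)}\right)\leq l(p^*)-l(p).
\end{equation}
Moreover,
\begin{enumerate}
\item[(a)] if $\phi(t)\leq 1/6$, then $1/2\leq t\leq 2$ and $\phi(t)\geq (t-1)^2/4$;
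\item[(b)] $\phi(1/(1+x))\geq \min\{x^2,1\}/6$ for $x>-1$;
\item[(c)] $\phi(e^u)\geq u^2/(2+|u|)$ for all $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $l$ at $p^*$ in the direction $p-p^*$ is $\sum_i\eta_i(p)/\eta_i(p^*)-n$. It is nonpositive, which is (\ref{gap}). For (a), both $\phi(1/2)$ and $\phi(2)$ exceed $1/6$, and $\phi(t)/(t-1)^2=\int_0^1 v\{1+v(t-1)\}^{-1}dv$ is decreasing and exceeds $1/4$ at $t=2$. For (b), $\phi(1/(1+x))=x^2\int_0^1v(1+vx)^{-2}dv$. The integral decreases in $x$ and exceeds $1/6$ at $x=1$, while the left side increases for $x>0$. Part (c) is clear for $u\geq0$, and for $u<0$ it is equivalent to $\tanh(|u|/2)\leq |u|/2$.
\end{proof}

\subsection{Conventional EM and General Squeezing}
By an {\it augmentation with $r$ classes} we mean a representation
$$f_i=\sum_{k=1}^r w_{ik}h_k,\quad i=1,\ldots,n,$$
with numbers $w_{ik}\geq0$ and nonzero vectors $h_k\geq0$. Each observation is then attributed to a latent class, and class $k$ has probability proportional to $h_k^\top p$. (An extra class with all $w_{ik}=0$ makes the normalizing constant free of $p$.) The corresponding EM iteration is
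\begin{equation}
\label{em}
N_k=\sum_{i=1}^n\frac{w_{ik}h_k^\top p^{(t)}}{\eta_i(p^{(t)})},\qquad
p^{(t+1)}\in\arg\max_{p\in\Theta}\sum_{k=1}^r N_k\log(h_k^\top p).
\end{equation}
Thus the E-step reduces the data to $r$ numbers, and the M-step is a weighted problem of the form (\ref{llike}) with $r$ terms. Conventional EM has $h_j=e_j$. Strategy I of Yu (2010) adds the class $\one$, and his Strategy II also replaces $e_j$ by $e_j+\beta_j\one$. Both have $r=m+1$. We allow any choice of classes, even one that depends on the data and on $\hat p$.

Call the data {\it regular} if $(f_{ij})$ has rank $m$ and all $\hat p_j>0$. Put
$$X_i=\frac{f_i}{\eta_i(\hat p)},\qquad Y_k=\frac{h_k}{h_k^\top\hat p},\qquad \omega_{ik}=\frac{w_{ik}h_k^\top\hat p}{\eta_i(\hat p)},$$
so that $\sum_k\omega_{ik}=1$ and $\sum_k\omega_{ik}Y_k=X_i$. The observed and the missing information in a direction $\delta$ are
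$$I_{obs}(\delta)=\sum_i(X_i^\top\delta)^2,\qquad I_{mis}(\delta)=\sum_{i,k}\omega_{ik}\{(Y_k-X_i)^\top\delta\}^2.$$
For regular data, the asymptotic {\it rate} of (\ref{em}) is the largest fraction of missing information (Dempster et al.\ 1977), that is, the maximum of $I_{mis}/(I_{obs}+I_{mis})$ over $\delta\neq0$ with $\one^\top\delta=0$. A small rate means fast convergence.

\subsection{The Best Rate with a Given Number of Classes}
Choosing an augmentation amounts to spreading the points $X_i$ over a few nonnegative points $Y_k$ while preserving means. Related problems are dual quantization (Pag\`{e}s and Wilbertz 2012) and channel upgrading (Ordentlich and Tal 2021), where the exponent below also appears. Here the error must be small relative to the observed information, and in every direction.

\begin{theorem}
\label{sharp}
Let $d=m-1$. There is an absolute constant $C$ such that the following hold.
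\begin{enumerate}
\item[(a)] For every data set and $0<\rho<1$, there is an augmentation with at most $(C/\rho)^{d/2}\log n$ classes for which
$$l(\hat p)-l(p^{(t+1)})\leq\rho\{l(\hat p)-l(p^{(t)})\}\quad\mbox{whenever}\quad l(\hat p)-l(p^{(t)})\leq 1/6.$$
If the data are regular, its rate is at most $\rho$.
\item[(b)] If $\rho\leq 1/289$ and $n\geq\rho^{-d}$, there are regular data for which every augmentation of rate at most $\rho$ has at least $(289\rho)^{-d/2}(\log n)/12$ classes.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $Z_i=X_i-\one$. These vectors are orthogonal to $\hat p$, so their span has dimension $d'\leq d$. If $d'=0$, the single class $\one$ suffices. Otherwise let $P$ be the set of $z$ in the span with $z+\one\geq0$. Any representation of all the $Z_i$ as convex combinations $\sum_k\omega_{ik}U_k$ of points $U_k\in P$ gives an augmentation, with $h_k=Y_k=\one+U_k$. Choose coordinates on the span so that $n^{-1}\sum_iZ_iZ_i^\top=I$; then $|Z_i|^2\leq n$. Associate with a representation the matrix
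$$M=n^{-1}\sum_{i,k}\omega_{ik}(U_k-Z_i)(U_k-Z_i)^\top.$$

Put $\tau=\rho/32$. We claim that for each positive definite $A$ there is a representation with $\tr(AM)\leq\tau\,\tr A$ that uses at most
$$r_0=2^{3d+1}(40\pi e/\tau)^{d/2}\cdot 4\log n$$
points. Assume $\tr A=1$, and use the Euclidean norm $|z|_A=(z^\top Az)^{1/2}\leq|z|$. Let $R_i$ be the least of $1,2,4,\ldots$ that is at least $|Z_i|_A$. At most $4\log n$ values occur, and $n^{-1}\sum_iR_i^2\leq 1+4\,\tr A=5$. For each value $R$, tile the span by cubes of diameter $R\sqrt{\tau/5}$ in this norm. The cubes that meet the ball of radius $R$ about zero lie in the ball of radius $2R$. As the unit ball has volume at most $(2\pi e/d')^{d'/2}$, there are at most $(40\pi e/\tau)^{d'/2}$ of them. The intersection of a cube with $P$ is a polytope defined by at most $3d+1$ inequalities, so it has at most $2^{3d+1}$ vertices. Write $Z_i$ as a convex combination of the vertices of a polytope at scale $R_i$ that contains it. Then $\tr(AM)\leq n^{-1}\sum_i\tau R_i^2/5\leq\tau$, as claimed.

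Let $\mathcal M$ be the convex hull of the matrices $M$ attainable with at most $r_0$ points. Some member of $\mathcal M$ has all eigenvalues below $2\tau$. Otherwise, separating $\mathcal M$ from the open convex set of such symmetric matrices gives a nonzero positive semidefinite $A$ with $\tr(AM)\geq2\tau\,\tr A$ on $\mathcal M$. This contradicts the claim applied to $A+(\tr A)I/(2d')$. By Carath\'{e}odory's theorem, that member is a convex combination of at most $d(d+1)/2+1\leq 2^d$ attainable matrices. The same combination of the representations uses at most $2^dr_0$ classes and satisfies
\begin{equation}
\label{dom}
\sum_{i,k}\omega_{ik}\{(Y_k-X_i)^\top v\}^2\leq\frac{\rho}{16}\sum_i\{(X_i-\one)^\top v\}^2,\quad v\in\mathbb{R}^m.
\end{equation}
Taking $\one^\top v=0$ bounds the rate.

Now let $p=p^{(t)}$ and $t_i=X_i^\top p$. The conditional class probabilities of observation $i$ are $\omega_{ik}Y_k^\top p/t_i$ under $p$, and $\omega_{ik}$ under $\hat p$. The usual EM decomposition, with $\hat p$ as a competitor in the M-step, bounds $l(\hat p)-l(p^{(t+1)})$ by the sum over $i$ of the Kullback--Leibler divergence of the first distribution from the second. Bounding this by the $\chi^2$ divergence, we get
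$$l(\hat p)-l(p^{(t+1)})\leq\sum_{i,k}\omega_{ik}\{(Y_k-X_i)^\top p\}^2/t_i^2.$$
If $l(\hat p)-l(p)\leq1/6$, then Lemma~\ref{basic} gives $t_i\geq1/2$ and $\sum_i(t_i-1)^2\leq4\{l(\hat p)-l(p)\}$. Apply (\ref{dom}) with $v=p$.

(b) Identify the hyperplane $\one^\top x=0$ isometrically with $\mathbb{R}^d$. Put $\theta=17\sqrt\rho\leq1$. In a closed unit ball whose center has norm $3$, take a maximal set $D$ of points at mutual distances at least $\theta$. This set spans $\mathbb{R}^d$, and comparison of volumes gives $\theta^{-d}\leq|D|\leq(3/\theta)^d\leq\sqrt n$. Let $J=\lfloor\log_{16}\sqrt n\rfloor$. Since $n\geq289$, we have $J\geq\max\{1,(\log n)/12\}$. For $j=0,\ldots,J-1$, list each point of $\pm4^jD$ with multiplicity $16^{J-1-j}$. The list has at most $16^J|D|\leq n$ entries. Complete it with zeros to obtain $x_1,\ldots,x_n$, and set $f_i=\one+\kappa x_i$, with $\kappa>0$ small enough that $f_i\geq0$. The data are regular, $\hat p$ is uniform, and $X_i=f_i$.

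Surround each point of $\pm4^jD$ by an open ball of radius $4^j\theta/2$. These $2J|D|$ balls are disjoint. If $r\leq J|D|$, at least half of them contain none of the points $(Y_k-\one)/\kappa$. Summing over an orthonormal basis of directions $\delta$, we obtain
$$\sum_\delta I_{mis}(\delta)\geq\kappa^2J|D|16^{J-1}\theta^2/4,\qquad \sum_\delta I_{obs}(\delta)\leq2\kappa^2J|D|16^J.$$
In some direction, therefore, $I_{mis}/I_{obs}\geq\theta^2/128>2\rho$, and the rate exceeds $\rho$.
\end{proof}

Part (a) is an existence statement, since the construction uses $\hat p$. Part (b) shows that even for $m=2$ no fixed number of classes guarantees a small rate at all sample sizes.

\subsection{An Obstruction at Every Rate}
One might hope that a moderate number of classes would at least keep the rate away from one. The nonnegativity of the classes prevents this.

\begin{theorem}
\label{cube}
Let $m\geq4$, let $N$ be even with $2\leq N\leq2^{\lfloor m/2\rfloor}$, and let $\rho<1$. There are regular data with $n=N+2(m-1)$ for which every augmentation with fewer than $N$ classes has rate greater than $\rho$.
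\end{theorem}
\begin{proof}
Put $u=\lfloor m/2\rfloor$, and take a set of $N$ vectors $z\in\{-1,1\}^u$ that is closed under negation. Each gives an observation $(\one+z,\one-z)$, followed by a $1$ if $m$ is odd. Call these observations {\it corners}. Add the observations $\one\pm\kappa(e_j-e_m)$, $j<m$, where $0<\kappa\leq1$. All row means and column means of $(f_{ij})$ equal one, and its rank is $m$. Hence the data are regular, $\hat p$ is uniform, and $X_i=f_i$.

For $y\in\mathbb{R}^m$, let $\mu(y)$ be the mean of the $u$ pair sums $y_j+y_{u+j}$, and let $\Pi y$ be the vector of their deviations from $\mu(y)$. Let $v$ run over an orthonormal basis of $\{v\in\mathbb{R}^u:\one^\top v=0\}$, and put $\delta_v=(v,v)$, followed by a $0$ if $m$ is odd. Then $|\Pi y|^2=\sum_v(y^\top\delta_v)^2$. We have $\Pi f_i=0$ for the corners and $|\Pi f_i|^2\leq2\kappa^2$ for the other observations, so $\sum_vI_{obs}(\delta_v)\leq4m\kappa^2$.

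With fewer than $N$ classes, some corner $i$ shares each of its classes with another corner. A class vanishes in every coordinate in which an observation using it vanishes. A class used by two corners therefore has a zero pair sum, so that $|\Pi Y_k|\geq\mu(Y_k)$. By Jensen's inequality,
$$\sum_vI_{mis}(\delta_v)\geq\sum_k\omega_{ik}\,\mu(Y_k)^2\geq\mu(X_i)^2=4.$$
The rate is thus at least $1/(1+m\kappa^2)$, which exceeds $\rho$ for small $\kappa$.
\end{proof}

For these data, any augmentation with a useful rate has an M-step with at least $n-2m$ terms.

\section{Screening and the Cocktail Algorithm}
\subsection{Screening}
We now give up the requirement that the summary be a fixed, exact augmentation. Fix a tolerance $0<\epsilon\leq1$, and define
$$\lambda=\frac{\epsilon}{4nm},\qquad L=\log(1/\lambda)>2,\qquad \Theta_\lambda=\{p\in\Theta:\ p_j\geq\lambda\mbox{ for all }j\}.$$
Let $p^*$ maximize $l$ on $\Theta_\lambda$, and write $\Delta(p)=l(p^*)-l(p)$. Comparison with $(1-m\lambda)\hat p+\lambda\one$ gives
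\begin{equation}
\label{floor}
l(p^*)\geq l(\hat p)+n\log(1-m\lambda)\geq l(\hat p)-\epsilon/2.
\end{equation}
Since $f_{ij}\geq0$, we also have
\begin{equation}
\label{range}
|\log\{\eta_i(q)/\eta_i(p)\}|\leq\max_j|\log(q_j/p_j)|\leq L,\quad p,q\in\Theta_\lambda.
\end{equation}

Let $p\in\Theta_\lambda$ be the current estimate, and suppose $\Delta(p)\leq G$. With $a_i=f_i/\eta_i(p)$,
$$l(q)-l(p)=\sum_i\log\{1+a_i^\top(q-p)\}.$$
Put $x_i=a_i^\top(p^*-p)$. Lemma~\ref{basic}(b) gives
\begin{equation}
\label{few}
\sum_i\min\{x_i^2,1\}\leq6G.
\end{equation}
This is the starting point of the algorithm. However far $p$ is from $p^*$, only $O(G)$ observations have a likelihood that changes much between them. The others are well described by a gradient and a Hessian, however ill-conditioned.

We cannot identify the exceptional observations, because $p^*$ is unknown. But a pilot sample drawn at a rate well below $1/G$ is likely to miss all of them, and then each of them has high leverage relative to that sample. For a fixed leverage threshold, only about $mG$ observations are flagged in this way. We estimate their contribution by subsampling. A sampling rate of about $m/G$ is enough, because we need the log-likelihood only to within a fraction of $G$. The factors of $G$ cancel, and about $m^2$ observations are kept.

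\subsection{The Cocktail Algorithm}
Given $0<\gamma\leq1/64$, put
$$K=\frac{27mL^2}{\gamma^3},\qquad \nu=1+\left\lceil\frac{\log n}{\log(1/\gamma)}\right\rceil,\qquad s=\frac{24\nu mK}{\gamma^6}.$$
For a set $R$ of observations write $A_R=\sum_{i\in R}a_ia_i^\top$. A {\it sketch} of $A_R$ is a random positive semidefinite matrix $\tilde A_R$ which, with probability at least $1-\gamma$, satisfies
\begin{equation}
\label{sketch}
(1-\gamma)A_R\preceq\tilde A_R\preceq(1+\gamma)A_R.
\end{equation}
Appendix~A recalls a standard construction that is cheaper than forming $A_R$. One iteration, with input $(p,G)$ and fresh randomness, is as follows.

\paragraph{\it Screening Cocktail Algorithm}
\begin{description}
\item[1] (First pass.) Put each observation in a pilot sample $R$, independently with probability $\sigma_1=\min\{1,\gamma/(6G)\}$. Compute $V=I+\tilde A_R$, and draw $\xi_1,\ldots,\xi_\nu$ independently from ${\rm N}(0,V^{-1})$.
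\item[2] (Second pass.) Let $F$ be the set of $i$ with $\max_k|a_i^\top\xi_k|>\gamma^2$, and $S$ its complement. Compute $b=\sum_{i\in S}a_i$ and a sketch $\tilde A_S$. Store each member of $F$ independently with probability $\sigma_2=\min\{1,K/G\}$, and call the stored set $F'$. If its size would exceed $s$, return $p$.
\item[3] Writing $\delta=q-p$, maximize the concave function
$$Q(q)=b^\top\delta-(1/2+2\gamma)\,\delta^\top\tilde A_S\delta+\sigma_2^{-1}\sum_{i\in F'}\log(1+a_i^\top\delta)$$
to within $\gamma G$ over $\mathcal C=\{q\in\Theta_\lambda:\ \delta^\top V\delta\leq4\}$. Call the result $\tilde q$.
\item[4] (Third pass.) Return whichever of $p$ and $\tilde q$ has the larger log-likelihood.
\end{description}

A {\it pass} reads $f_1,\ldots,f_n$ in order, each as a list of its nonzero entries. We count exact operations on real numbers, including logarithms, square roots, and the generation of uniform and normal variates. An iteration of conventional EM is then one pass and $O(\nnz+m)$ operations.

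\begin{theorem}
\label{main}
Let $0<\epsilon\leq1$ and $0<\rho,\alpha\leq1/2$, and set
$$T=\left\lceil\frac{\log(2n(\log m)/\epsilon)}{\log(1/\rho)}\right\rceil,\qquad \gamma=\min\left\{\frac{\rho}{32},\frac{\alpha}{6T}\right\}.$$
Start from $p^{(0)}=\one/m$, and obtain $p^{(t+1)}$ by applying the iteration to $p^{(t)}$ with $G=\rho^tn\log m$. For every data set, $l(p^{(t)})$ is nondecreasing, and
$$\Pr\{l(\hat p)-l(p^{(T)})\leq\epsilon\}\geq1-\alpha.$$
The algorithm makes at most $3T$ passes. With $W=(L/(\rho\alpha))^{C_0}$ for an absolute constant $C_0$, it stores $O(m^3W)$ numbers, and each iteration takes
$$O\left(\left(1+\frac{\log n}{\log(1/\rho)}\right)\nnz+m^5W\right)$$
operations.
\end{theorem}

Two lemmas prepare the proof. The bound on $|F|$ in the first uses the leave-one-out argument of Cohen et al.\ (2015). Estimating leverage from a few Gaussian vectors follows Li et al.\ (2013).

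\begin{lemma}
\label{screen}
Suppose $\Delta(p)\leq G$. With probability at least $1-4\gamma$, all of the following hold: (i) $p^*\in\mathcal C$; (ii) $|a_i^\top(q-p)|\leq2\gamma$ for all $i\in S$ and $q\in\mathcal C$; (iii) $|F'|\leq s$.
\end{lemma}
\begin{proof}
Let $E_0$ be the event that (\ref{sketch}) holds for the pilot sample. It fails with probability at most $\gamma$.

By (\ref{few}), $\sum_{i\in R}\min\{x_i^2,1\}$ has mean at most $\gamma$. With probability at least $1-\gamma$ this sum is less than one, and then $\sum_{i\in R}x_i^2<1$. Since $|p^*-p|^2\leq2$, on $E_0$ we obtain $(p^*-p)^\top V(p^*-p)\leq2+(1+\gamma)<4$. This is (i).

Let $\ell_i=a_i^\top V^{-1}a_i$. Given $V$, the variables $a_i^\top\xi_k$, $k\leq\nu$, are independent ${\rm N}(0,\ell_i)$. If $\ell_i>\gamma^2$, each lies in $[-\gamma^2,\gamma^2]$ with probability at most $\gamma$. Thus, except with probability $n\gamma^\nu\leq\gamma$, every $i\in S$ has $\ell_i\leq\gamma^2$. The Cauchy--Schwarz inequality then gives (ii).

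For (iii), let $\ell_i'=a_i^\top(I+A_{R\setminus\{i\}})^{-1}a_i$, which is independent of the event $i\in R$. If $i\in R$, the Sherman--Morrison formula gives $\ell_i'/(1+\ell_i')=a_i^\top(I+A_R)^{-1}a_i$. Hence
$$\sigma_1\sum_iE\,\frac{\ell_i'}{1+\ell_i'}=E\,\tr\{(I+A_R)^{-1}A_R\}\leq m.$$
On $E_0$ we have $\ell_i\leq2\ell_i'$. By Chebyshev's inequality, the probability of $i\in F$ given $R$ and $V$ is then at most
$$\min\left\{1,\frac{2\nu\ell_i'}{\gamma^4}\right\}\leq\frac{4\nu}{\gamma^4}\cdot\frac{\ell_i'}{1+\ell_i'}.$$
As $\sigma_2/\sigma_1\leq6K/\gamma$, it follows that $E(|F'|1_{E_0})\leq24\nu mK/\gamma^5=\gamma s$. By Markov's inequality, the probability that $E_0$ holds and $|F'|>s$ is at most $\gamma$.
\end{proof}

The second lemma is a localization argument of the kind used for minimum contrast estimators (Birg\'{e} and Massart 1993). No model for the data is needed, because (\ref{gap}) supplies the variance bound. Put $y_i(q)=\log\{\eta_i(q)/\eta_i(p)\}$ and
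$$Z(q)=\sigma_2^{-1}\sum_{i\in F'}y_i(q)-\sum_{i\in F}y_i(q).$$

\begin{lemma}
\label{sample}
Suppose $\Delta(p)\leq G$. Given any $F$, with probability at least $1-\gamma$,
$$|Z(q)|\leq\gamma\{\Delta(q)+3G\}\quad\mbox{for all }q\in\Theta_\lambda.$$
\end{lemma}
\begin{proof}
If $\sigma_2=1$ then $Z=0$, so assume $\sigma_2=K/G<1$. Fix $q$, and let $D=\Delta(q)+G$. By (\ref{gap}), (\ref{range}) and Lemma~\ref{basic}(c),
$$\sum_i\log^2\{\eta_i(q)/\eta_i(p^*)\}\leq(2+L)\Delta(q)\leq2L\Delta(q).$$
The same holds for $p$, and therefore $\sum_iy_i(q)^2\leq4LD$. So $Z(q)$ is a sum of independent centered terms, each bounded by $L/\sigma_2$, with total variance at most $4LD/\sigma_2$. Bernstein's inequality yields
$$\Pr\{|Z(q)|>\gamma D\}\leq2\exp\{-\gamma^2\sigma_2D/(9L)\}\leq2\exp(-3mL/\gamma).$$

The vector $(\log q_j)$ lies in $[-L,0]^m$. Hence $\Theta_\lambda$ has a subset of at most $\lceil nL\rceil^m\leq e^{2mL}$ points $q'$ such that every $q\in\Theta_\lambda$ satisfies $\max_j|\log(q_j/q_j')|\leq1/n$ for one of them. Except with probability $2e^{-mL/\gamma}\leq\gamma$, all these points satisfy $|Z(q')|\leq\gamma\{\Delta(q')+G\}$. Finally, (\ref{range}) gives $|\Delta(q)-\Delta(q')|\leq1\leq G$ and $|Z(q)-Z(q')|\leq1/\sigma_2\leq\gamma G$.
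\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Monotonicity is enforced by Step~4. Consider one iteration with $\Delta(p)\leq G$. With probability at least $1-6\gamma$, the conclusions of Lemmas~\ref{screen} and \ref{sample} hold, and $\tilde A_S$ satisfies (\ref{sketch}). We work on this event.

For $|x|\leq2\gamma$ we have $|\log(1+x)-x+x^2/2|\leq\gamma x^2$. Also
$$(1/2+\gamma)A_S\preceq(1/2+2\gamma)\tilde A_S\preceq(1/2+3\gamma)A_S.$$
By Lemma~\ref{screen}(ii), every $q\in\mathcal C$ therefore satisfies
\begin{equation}
\label{sandwich}
0\leq l(q)-l(p)+Z(q)-Q(q)\leq4\gamma\sum_{i\in S}\{a_i^\top(q-p)\}^2.
\end{equation}
By Lemma~\ref{screen}(i) we may take $q=p^*$. Since $|x_i|\leq2\gamma<1$ on $S$, (\ref{few}) bounds the right side by $24\gamma G$. With Lemma~\ref{sample}, this gives
$$Q(p^*)\geq\Delta(p)-27\gamma G.$$
At $q=\tilde q$, the left inequality in (\ref{sandwich}) and Lemma~\ref{sample} give
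$$Q(\tilde q)\leq\Delta(p)-(1-\gamma)\Delta(\tilde q)+3\gamma G.$$
But $Q(\tilde q)\geq Q(p^*)-\gamma G$. Hence $(1-\gamma)\Delta(\tilde q)\leq31\gamma G$, and $\Delta(\tilde q)\leq32\gamma G\leq\rho G$.

Initially $\Delta(p^{(0)})\leq n\log m$, because $p^{(0)}\geq p^*/m$. By induction, $\Delta(p^{(T)})\leq\rho^Tn\log m\leq\epsilon/2$ with probability at least $1-6T\gamma\geq1-\alpha$. Now use (\ref{floor}). The storage and operation counts are verified in Appendix~A.
\end{proof}

\subsection{A Bounded Number of Passes}
With $\rho=1/2$ and fixed $\alpha$, the algorithm makes $O(\log(2n(\log m)/\epsilon))$ passes and stores $m^3L^{O(1)}$ numbers. The other end of the range is more striking.

\begin{corollary}
\label{const}
Fix $a,c>0$. There is $\beta>0$ such that, for every data set with $m\leq n$, the algorithm finds $p$ with $l(\hat p)-l(p)\leq n^{-c}$, with probability at least $1-n^{-\beta}/2$, using $O(1)$ passes, $O(m^3n^a)$ storage and $O(\nnz+m^6)$ operations. The implied constants depend only on $a$ and $c$.
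\end{corollary}
\begin{proof}
We may assume $a\leq1/6$. Take $\epsilon=n^{-c}$, $\beta=a/(3C_0)$ and $\rho=\alpha=n^{-\beta}/2$. Then $T$ and $\log n/\log(1/\rho)$ are bounded, and $W=O(n^a)$. Finally, $m^5n^{1/6}\leq m^6+n$ and $n\leq\nnz$.
\end{proof}

{\bf Remark.} The output can be certified in one more pass by the usual criterion $\max_j\partial l(p)/\partial p_j-n\leq\epsilon_0$, which implies $l(\hat p)-l(p)\leq\epsilon_0$ by concavity. For $\epsilon_0\leq1$, a successful run with $\epsilon=\epsilon_0^2/(8n^2)$ meets this criterion. Indeed, $\phi(t)\geq(1-t)^2/2$ for $t\leq1$, so (\ref{gap}) gives $\eta_i(p)\geq\{1-\epsilon_0/(2n)\}\eta_i(\hat p)$ for all $i$, while $\partial l(\hat p)/\partial p_j\leq n$.

\section{A Lower Bound on the Number of Passes}
Suppose $m=O(\log n)$ and $\epsilon=1$. For fixed $T$, Theorem~\ref{main} with $\rho=(2n\log m)^{-1/T}$ and $\alpha=1/3$ uses $3T$ passes and stores $n^{O(1/T)}$ numbers. We show that an exponent of order $1/T$ is necessary for every algorithm, whether or not it is of EM type. Storage is now counted in bits, the order of the observations is part of the input, and computation is unrestricted.

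\begin{theorem}
\label{lower}
For each $T\geq1$ there are $c_T>0$ and infinitely many $n$, each with an $m\leq2\log_2n$, for which the following holds. Suppose a randomized algorithm makes $T$ passes and, for every $n\times m$ data set with entries in $\{0,1,\ldots,m\}$, returns with probability at least $2/3$ a vector $p\in\Theta$ with $l(\hat p)-l(p)\leq1$. Then it uses at least $c_Tn^{1/(4T+4)}$ bits of storage.
\end{theorem}

We use the pointer chasing theorem of Nisan and Wigderson (1993). Two parties each hold a map from a set of size $N$ to itself. Starting from a fixed element $z^0$, the maps are applied alternately to produce $z^1,\ldots,z^J$. The theorem states that a randomized protocol with fewer than $J$ messages, which finds $z^J$ with probability at least $2/3$ on every input, must communicate $\Omega(N/J^2-J\log N)$ bits. Our task is to make the MLE follow the pointers.

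\begin{proof}
Let $J=2T+1$, $k\geq7$, $N=2^k$ and $\Lambda=16kN\leq N^2$. Take the set to be $\{0,1\}^k$. Let $g_t$ be the first party's map for odd $t$ and the second party's for even $t$, so that $z^t=g_t(z^{t-1})$.

There are $m=2kJ$ components, indexed by $(t,j,u)$ with $1\leq t\leq J$, $1\leq j\leq k$ and $u\in\{0,1\}$. Call $(t,j,u)$ {\it correct} if $u=z^t_j$. For each $t$, $j$ and $z\in\{0,1\}^k$, include $w_t=\Lambda^{J+1-t}$ copies of an observation with likelihood
$$\eta_{t,z,j}(y)=\sum_{j'=1}^k y_{t-1,\,j',\,1-z_{j'}}+4k\,y_{t,\,j,\,g_t(z)_j}.$$
For $t=1$, use only $z=z^0$ and omit the sum. The entries are at most $4k\leq m$. The sample size does not depend on the maps, and $N^J\leq n\leq\Lambda^{J+1}\leq N^{4T+4}$. In particular $m\leq2\log_2n$.

Extend $l$ to all $y\geq0$ by (\ref{llike}), and let $\Phi(y)=l(y)-\one^\top y$. The maximizers of $\Phi$ are the vectors $n\hat p$. Every observation gives positive density to some correct component. Hence $\Phi$ has a maximizer $y^*$ among vectors supported on the correct components, with $\Phi(y^*)$ finite. For $z=z^{t-1}$, we have $\eta_{t,z,j}(y^*)=4ky^*_{t,j,z^t_j}$. The derivative of $\Phi$ in this coordinate is nonpositive, so $y^*_{t,j,z^t_j}\geq w_t$. It follows that
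$$\eta_{t,z,j}(y^*)\geq\begin{cases}4kw_t,&z=z^{t-1},\\ w_{t-1},&z\neq z^{t-1}.\end{cases}$$

An incorrect component $(t,j,u)$ can occur in three kinds of observations: $(t,z,j)$ with $z\neq z^{t-1}$; $(t+1,z^t,j')$; and $(t+1,z,j')$ with $z\neq z^t$. Its partial derivative at $y^*$ is therefore at most
$$\frac{4kN}{\Lambda}+\frac{k}{4k}+\frac{kN}{\Lambda}-1=-\frac{7}{16}.$$
By concavity, $y^*$ maximizes $\Phi$ over all $y\geq0$.

Suppose $l(\hat p)-l(p)\leq1$, and put $y=np$. We have the identity
$$l(\hat p)-l(p)=\sum_i\phi\left(\frac{\eta_i(y)}{\eta_i(y^*)}\right)-\nabla\Phi(y^*)^\top y,$$
and $\nabla\Phi(y^*)\leq0$. So the incorrect coordinates of $y$ sum to at most $4$. The observation $(J,z^{J-1},j)$ has $\Lambda\geq6$ copies, and Lemma~\ref{basic}(a) gives $\eta_{J,z^{J-1},j}(y)\geq2k\Lambda$. Hence $y_{J,j,z^J_j}\geq\Lambda/2-1>4$. Each bit of $z^J$ can thus be read off by comparing $p_{J,j,0}$ with $p_{J,j,1}$.

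List the observations with odd $t$ first. Each party can generate its own part of the list, so the two can simulate the algorithm by sending its memory back and forth. This takes $2T-1$ messages, and one more announces $z^J$. As $2T<J$, the pointer chasing theorem shows that the memory has at least $c_TN$ bits for all large $k$.
\end{proof}

\section{Discussion}
When $n$ is large relative to $m$, overlap does not make the mixture proportions expensive to compute. It does defeat every fixed latent-class augmentation of moderate size. The screening cocktail escapes that obstruction because its summary is rebuilt at each iteration, and has to be accurate only on the scale of the current error. Theorems~\ref{sharp} and \ref{cube} concern (\ref{em}) alone. They do not cover continuous latent variables, or schemes that alternate between augmentations. Theorem~\ref{lower} has no such restriction.

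Our results are theoretical. The constants were chosen to keep the proofs short, and we report no experiments. The upper bounds assume exact arithmetic, so the comparison with Theorem~\ref{lower} is between stored numbers and stored bits. The term $m^6$ also means that there is no gain when $m$ is comparable to $n$, as in the NPMLE problem for censored data. It would be valuable to reduce this term to the cost of a least squares problem in $m$ variables, and to know whether randomization is needed.

When the components have unknown parameters, Theorem~\ref{main} applies to the conditional maximization over the proportions. A guarantee for the joint maximization would need a substitute for (\ref{gap}), which rests on convexity.

\appendix
\section*{Appendix A: Fast Implementation of the Screening Cocktail}
{\it Sketches.} We use the sparse embedding of Clarkson and Woodruff (2013), with the second moment analysis of Meng and Mahoney (2013) and Nelson and Nguyen (2013). Start with $H=\lceil2m^2/\gamma^3\rceil$ zero vectors $c_1,\ldots,c_H$. For each $i\in R$, add $a_i$ with a random sign to a uniformly chosen $c_h$, all choices being independent. Set $\tilde A_R=\sum_hc_hc_h^\top$.

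To check (\ref{sketch}), choose coordinates on the range of $A_R$ in which $A_R=I$. Then $\sum_{i\in R}|a_i|^2\leq m$ and $\sum_{i,i'\in R}(a_i^\top a_{i'})^2\leq m$. Averaging over the signs and the choices gives, for the Frobenius norm,
$$E\|\tilde A_R-I\|^2=\frac1H\sum_{i\neq i'}\left\{|a_i|^2|a_{i'}|^2+(a_i^\top a_{i'})^2\right\}\leq\frac{m^2+m}{H}\leq\gamma^3.$$
Markov's inequality completes the argument.

{\it Passes.} An observation can be normalized, screened, and added to $b$ and to a sketch in $O(\nu)$ operations per nonzero entry. The sets $R$, $S$ and $F$ need not be stored. The three passes therefore cost $O(\nu\cdot\nnz)$ operations, and the storage is $O((H+s+\nu+m)m)$. Forming the two sketches from the vectors $c_h$, factoring $V$, and drawing the $\xi_k$ cost $O((H+m+\nu)m^2)$.

{\it Step 3.} Consider a concave function bounded by $M$ in absolute value, on a convex subset of a unit ball in $\mathbb{R}^d$ that contains a ball of radius $r_1$. The ellipsoid method maximizes it to within $\zeta$ in $O(d^2\log(2+M/(r_1\zeta)))$ steps. Each step needs a value and gradient, or a separating hyperplane, and $O(d^2)$ further operations (Bubeck 2015, Section~2.2; for $d=1$ use bisection). Here $d=m-1$. Since $a_{ij}\leq1/\lambda$, the norms of $b$, $V$ and $\tilde A_S$ are always $e^{O(L)}$. So is $|Q|$ on $\mathcal C$, by (\ref{range}) and $G\leq n\log m$. The set $\Theta_\lambda$ contains a ball of radius $1/(2m)$ in its hyperplane, and $\mathcal C$ contains the copy of $\Theta_\lambda$ shrunk towards $p$ by the factor $\|V\|^{-1/2}$. Finally, $\gamma G\geq\gamma\epsilon/2$ in every iteration performed. Hence $O(m^2(L+\log(1/\gamma)))$ steps suffice, each costing $O(sm+m^2)$.

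Both $T$ and $\nu$ are $O(L)$, so $1/\gamma=O(L/(\rho\alpha))$ and $s=O(m^2L^3\gamma^{-9})$. Also $\nu=O(1+\log n/\log(1/\rho))$. This gives the counts in Theorem~\ref{main}.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Assadi, S., Karpov, N. and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. {\it Proc.\ PODS}.
\item Birg\'{e}, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. {\it Probab.\ Theory Related Fields} 97, 113--150.
\item Bubeck, S. (2015). Convex optimization: algorithms and complexity. {\it Found.\ Trends Mach.\ Learn.} 8, 231--357.
\item Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. {\it J.\ ACM} 42, 488--499.
\item Clarkson, K. L. and Woodruff, D. P. (2013). Low rank approximation and regression in input sparsity time. {\it Proc.\ STOC}.
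\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. {\it Proc.\ ITCS}.
\item Cover, T. M. (1984). An algorithm for maximizing expected log investment return. {\it IEEE Trans.\ Inform.\ Theory} 30, 369--373.
\item Csisz\'{a}r, I. and Tusn\'{a}dy, G. (1984). Information geometry and alternating minimization procedures. {\it Statist.\ Decisions}, Suppl.\ 1, 205--237.
\item Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J.\ Roy.\ Statist.\ Soc.\ B} 39, 1--38.
\item Fessler, J. A. and Hero, A. O. (1994). Space-alternating generalized expectation-maximization algorithm. {\it IEEE Trans.\ Signal Process.} 42, 2664--2677.
\item Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A. (2024). Sparsifying generalized linear models. {\it Proc.\ STOC}.
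\item Kim, Y., Carbonetto, P., Stephens, M. and Anitescu, M. (2020). A fast algorithm for maximum likelihood estimation of mixture proportions using sequential quadratic programming. {\it J.\ Comput.\ Graph.\ Statist.} 29, 261--273.
\item Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. {\it J.\ Amer.\ Statist.\ Assoc.} 109, 674--685.
\item Li, M., Miller, G. L. and Peng, R. (2013). Iterative row sampling. {\it Proc.\ FOCS}.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\it Ann.\ Statist.} 11, 86--94.
\item Meng, X. and Mahoney, M. W. (2013). Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. {\it Proc.\ STOC}.
\item Meng, X.-L. and van Dyk, D. (1997). The EM algorithm: an old folk-song sung to a fast new tune. {\it J.\ Roy.\ Statist.\ Soc.\ B} 59, 511--567.
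\item Nelson, J. and Nguyen, H. L. (2013). OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. {\it Proc.\ FOCS}.
\item Nesterov, Y. and Nemirovskii, A. (1994). {\it Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.
\item Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. {\it SIAM J.\ Comput.} 22, 211--219.
\item Ordentlich, O. and Tal, I. (2021). An upgrading algorithm with optimal power law. {\it IEEE Trans.\ Inform.\ Theory} 67.
\item Pag\`{e}s, G. and Wilbertz, B. (2012). Intrinsic stationarity for vector quantization: foundation of dual quantization. {\it SIAM J.\ Numer.\ Anal.} 50, 747--780.
\item van den Brand, J., Lee, Y. T., Sidford, A. and Song, Z. (2020). Solving tall dense linear programs in nearly linear time. {\it Proc.\ STOC}.
\item Vardi, Y., Shepp, L. A. and Kaufman, L. (1985). A statistical model for positron emission tomography. {\it J.\ Amer.\ Statist.\ Assoc.} 80, 8--20.
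\item Yu, Y. (2010). Improved EM for mixture proportions with applications to nonparametric ML estimation for censored data. arXiv:1002.3640.
\item Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.
\item Zhang, Y., Cui, Y., Sen, B. and Toh, K.-C. (2024). On efficient and scalable computation of the nonparametric maximum likelihood estimator in mixture models. {\it J.\ Mach.\ Learn.\ Res.} 25(8), 1--46.
\end{list}

\end{document}
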